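\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Level-Free Extrapolation of Random Fields]{Level-Free Extrapolation of Random Fields Characterizes Gaussian Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Gaussian random field, the predictor with a prescribed marginal law that best reproduces an excursion set does not depend on the excursion level. We prove the converse. A stationary measurable field with regular positive densities has this property, for all observation designs and all prescribed laws, if and only if it is an increasing transform of a Gaussian field. These are also the only such fields whose conditional laws depend on the observations through a single real statistic. Neither moments nor linearity are assumed. In dimension two or more, stochastic continuity can replace stationarity.
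\end{abstract}

\maketitle

\section{Introduction}\label{sect:Intro}

A common practice in geostatistics is to transform the data to normal scores and to treat the result as a Gaussian field, see e.g. \cite{CD}. In this model a single number, the {\it simple kriging} estimate, determines the conditional law at an unobserved site. The larger it is, the more likely is the exceedance of every threshold. One extrapolator therefore serves all excursion levels.

Das, Makogin and Spodarev \cite{DMS} made excursion sets the basis of an extrapolation method that needs no moments. They minimize the expected volume of the symmetric difference between the excursion sets of a field and those of a linear predictor with the same marginal law. For Gaussian fields, they found that the solution does not depend on the chosen levels. They raised the question of the role of the levels for other fields, in particular heavy-tailed ones \cite[Remark 2.2]{DMS}. The subsequent papers \cite{MS,MSS} average over the levels with a chosen weight and optimize within a parametric class of predictors.

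Among all measurable predictors, the problem for one level is solved by the Neyman--Pearson lemma, see Verma, Stoev and Chen \cite{VSC}. These authors showed that, under a Gaussian copula, the same statistic is optimal for all levels and all alarm rates. Bobbia and Stoev \cite{BS} obtained this property for Archimedean copulas with completely monotone generators and for bivariate max-stable laws. To our knowledge, no converse has been proved. In particular, it was not known whether a continuous spatial model with dependent extremes can have the property.

We give the converse for fields with regular densities. A predictor which is optimal at all levels exists, for every design and every prescribed marginal law, exactly when all copulas of the field are Gaussian. It is then the predictor of \cite{DMS} applied to the normal scores. The same fields are the only ones for which a single real statistic of the data always determines the conditional law. For all other regular fields, including the symmetric stable ones, dependence on the level is unavoidable, however large the class of predictors.

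Classical characterizations by prediction properties presuppose second moments and a linear structure. Examples are Vershik's work on spherically invariant processes \cite{Ver} and the characterizations of Gaussian processes by linear regressions and non-random conditional variances, see \cite{Plu,Bryc}. In our setting, the scale in which the field becomes linear has to be constructed. The result is thus closer to the Darmois--Koopman--Pitman theorem on one-dimensional sufficient statistics \cite{BNP}, but the observations are not conditionally independent.

Several known ideas enter the proof. The link between nested optimal sets and a single index appears in optimal transport in the work of Chiappori, McCann and Pass \cite{CMP}. The mixed derivative of a log-density is the local dependence function of Holland and Wang \cite{HW}. We study its symmetries, which are the Killing fields of a metric of the type introduced by Kim and McCann \cite{KM}. The densities reached at an intermediate stage are auto-models in the sense of Besag \cite{Bes}. The main new step is that each additional site produces a symmetry of the local dependence function. Letting this site approach an observed one forces the function to factorize.

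Section \ref{sect:Level} states the extrapolation problem and the main theorem, and reduces the theorem to a rank condition. Section \ref{sect:Local} shows that this condition excludes interactions of three variables. The proof is completed in Section \ref{sect:Gauss}. Section \ref{sect:Ex} treats stable fields and gives counterexamples when assumptions are dropped.

We use the following notation. The standard normal c.d.f. is $\Phi$, the volume in $\R^d$ is $v_d$, and $X_S=(X(s))_{s\in S}$ for finite $S\subset\R^d$. Smooth means $C^\infty$. A {\it box} is a product of open intervals. A polynomial is {\it multi-affine} if its degree in each variable is at most one. We write $f\simeq g$ if $f-g$ is a sum of functions of one variable each.

\section{Level-Free Extrapolation}\label{sect:Level}

Let $X=\{X(t),t\in\R^d\}$ be a stochastically continuous random field with values in an open interval $I$, and let $F_t$ be the c.d.f. of $X(t)$. Stationary measurable fields are stochastically continuous. Indeed, with $\varphi=\arctan$, continuity of translations in $L^1$ gives
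$$
\E|\varphi(X(h))-\varphi(X(0))|=\E\int_{[0,1]^d}|\varphi(X(t+h))-\varphi(X(t))|\,dt\to0,\quad h\to0 .
$$
A {\it design} $(S,t)$ consists of a non-empty set $S=\{t_1,\dots,t_n\}$ of observed sites and a target $t\notin S$. We call $X$ {\it regular} if each $X_S$ has a smooth positive density $p_S$ on $I^n$, and
\begin{equation}\label{eq:reg}
\int_I\sup_{x\in H}\big|\partial_x^\gamma\, p_{S\cup\{t\}}(x,z)\big|\,dz<\infty
\end{equation}
for all designs, compact sets $H\subset I^n$ and multi-indices $|\gamma|\le2$. Condition \eqref{eq:reg} is the usual one for differentiating under the integral sign. It implies that
$$
p(z\mid x)=p_{S\cup\{t\}}(x,z)/p_S(x)
$$
is a probability density for every $x$, and that $\pi_u(x)=\PP(X(t)>u\mid X_S=x)$ is continuous. Regularity is preserved by diffeomorphisms of the values, so it places no restriction on the marginal tails. In the proofs we may and do take $I=\R$.

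A {\it predictor} $\widehat X(t)$ is any Borel function of $X_S$ with values in $I$. Let $\mathcal G$ be the class of continuous, strictly increasing c.d.f.'s on $I$. Put $A_X(u)=\{t\in W:X(t)>u\}$ for a compact window $W$. If the fields are measurable and each $\widehat X(t)$ has c.d.f. $G\in\mathcal G$, then
$$
\E\, v_d\big(A_X(u)\Delta A_{\widehat X}(u)\big)=\int_W\Big(2-F_t(u)-G(u)-2\PP\big(X(t)>u,\widehat X(t)>u\big)\Big)dt .
$$
As in \cite[Theorem 2.1]{DMS}, this leads at each site to the problem
\begin{equation}\label{eq:problem}
\PP\big(X(t)>u,\widehat X(t)>u\big)\longrightarrow\max,\qquad \widehat X(t)\text{ has c.d.f. }G .
\end{equation}
Its solutions are called {\it $G$-optimal at level $u$}. The choice $G=F_t$ is the law-preserving constraint of \cite{DMS}. Other choices enlarge or shrink the predicted excursion sets. This is appropriate when missed exceedances and false alarms have different costs.

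\begin{theorem}\label{thm:main}
Let $X$ be a regular, stochastically continuous random field on $\R^d$. If $d=1$, assume also that $X$ is stationary. The following are equivalent.
\begin{itemize}
\item[(i)] For every design, every $G\in\mathcal G$ and any two levels, some predictor is $G$-optimal at both levels.
\item[(ii)] For every design, one predictor with c.d.f. $F_t$ maximizes the probability $\PP(X(t)>u,\widehat X(t)>v)$ among such predictors, simultaneously for all $u,v\in I$.
\item[(iii)] For every design, the laws with densities $p(\cdot\mid x)$, $x\in I^n$, are totally ordered in the usual stochastic order.
\item[(iv)] For every design, there is a continuous function $s:I^n\to\R$ such that $s(x)=s(x')$ implies $p(\cdot\mid x)=p(\cdot\mid x')$.
\item[(v)] The field $Z(t)=\Phi^{-1}(F_t(X(t)))$ is Gaussian.
\end{itemize}
In this case, let $\Sigma$ be the covariance matrix of $Z_S$ and $c_t=\mathrm{Cov}(Z_S,Z(t))$. If $c_t\ne\mathbf 0$, then
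\begin{equation}\label{eq:solution}
\widehat X(t)=G^{-1}\big(\Phi(\bm\lambda^\top Z_S)\big),\qquad \bm\lambda=\frac{\Sigma^{-1}c_t}{\sqrt{c_t^\top\Sigma^{-1}c_t}},
\end{equation}
is the a.s. unique predictor which is $G$-optimal at all levels.
\end{theorem}

The weights in \eqref{eq:solution} are those of \cite[Theorem 3.5]{DMS}, and their optimality under (v) is known, see \cite{VSC} and \cite[Example 2.2]{BS}. What is new is that each of (i)--(iv) implies (v).

For a design $(S,t)$, put
$$
L=\log p_{S\cup\{t\}},\qquad M=\log p_S,\qquad \ell(x,z)=L(x,z)-M(x)=\log p(z\mid x).
$$
The proof passes through the following {\it rank condition}.
\begin{itemize}
\item[(R)] For every design and every $x$, the vectors $\nabla_x\ell(x,z)$, $z\in\R$, span a space of dimension at most one.
\end{itemize}

\begin{lemma}\label{lem:easy}
We have {\rm (v)$\Rightarrow$(ii)$\Rightarrow$(i)$\Rightarrow$(iii)$\Rightarrow$(R)} and {\rm (v)$\Rightarrow$(iv)$\Rightarrow$(R)}. Moreover, {\rm (v)} implies the last assertion of Theorem \ref{thm:main}.
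\end{lemma}

\begin{proof}
Under (v), the conditional law of $Z(t)$ is normal, with mean $c_t^\top\Sigma^{-1}Z_S$ and constant positive variance. This gives (iv). If $c_t=\mathbf0$, all predictors with the same law are equally good. Otherwise, $\pi_u(X_S)$ is a strictly increasing function of the standard normal variable $\bm\lambda^\top Z_S$. Among the events $A\in\sigma(X_S)$ of a given probability, the a.s. unique maximizer of
$$
\PP(\{X(t)>u\}\cap A)=\E[\pi_u(X_S);A]
$$
is therefore an upper level set of $\bm\lambda^\top Z_S$. This proves (ii) and the assertion on \eqref{eq:solution}. Applying $G^{-1}\circ F_t$ to the predictor in (ii) gives (i).

Assume (i). Fix $u_1<u_2$ and put $\eta_j=\pi_{u_j}(X_S)$. Since $\sigma(X_S)$ is atomless, every bounded $\sigma(X_S)$-measurable $\eta$ with quantile function $F_\eta^{-1}$ satisfies
$$
\Psi_\eta(q):=\max\{\E[\eta;A]:A\in\sigma(X_S),\ \PP(A)=q\}=\int_{1-q}^1F_\eta^{-1}(r)\,dr .
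$$
For the same reason, every event of probability $1-G(u)$ in $\sigma(X_S)$ is a.s. equal to $\{\widehat X(t)>u\}$ for some predictor with c.d.f. $G$. Given $0<q'<q<1$, choose $G$ with $1-G(u_1)=q$ and $1-G(u_2)=q'$. The two optimal events provided by (i) are nested, so
$$
\Psi_{\eta_1+\eta_2}(q)\ge\Psi_{\eta_1}(q)+\Psi_{\eta_2}(q').
$$
Let $q'\uparrow q$. As $\Psi_\eta$ is subadditive in $\eta$, we obtain $F^{-1}_{\eta_1+\eta_2}=F^{-1}_{\eta_1}+F^{-1}_{\eta_2}$ a.e. This forces comonotonicity, cf. \cite{Che}. Indeed, the covariance of $\eta_1,\eta_2$ equals that of their comonotone coupling, so Hoeffding's covariance formula shows that their joint c.d.f. is $\min(F_{\eta_1},F_{\eta_2})$. The support of $(\eta_1,\eta_2)$ is thus totally ordered in $\R^2$. By continuity, it contains all points $(\pi_{u_1}(x),\pi_{u_2}(x))$. Since $u_1,u_2$ are arbitrary, (iii) follows.

Finally, suppose that $\nabla_x\ell(x^*,z_1)$ and $\nabla_x\ell(x^*,z_2)$ are linearly independent. For short intervals $J_k\ni z_k$, the map
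$$
x\mapsto\Big(\int_{J_1}p(z\mid x)\,dz,\ \int_{J_2}p(z\mid x)\,dz\Big)
$$
has rank two at $x^*$. It therefore sends a small two-dimensional disc bijectively onto an open set. Under (iv), $s$ would be a continuous injection of this disc into $\R$, which is impossible. Under (iii), the four values of $\pi_u(x)$ at the endpoints of $J_1,J_2$ are $1$-Lipschitz functions of their sum. The range of the map then has zero area, which is again a contradiction.
\end{proof}

\section{Local Structure of the Densities}\label{sect:Local}

In this section and the next, $X$ is regular, stochastically continuous and satisfies (R). Subscripts on $L,M,\ell$ and on polynomials denote partial derivatives. The variable $z$ has index $0$.

Differentiation in $z$ shows that $(L_{01},\dots,L_{0n})$ lies in the space described in (R). Since any site can be the target, we obtain the following property of every log-density $L$ of the field.
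\begin{itemize}
\item[(R$'$)] When only $x_i$ varies, the vector $(L_{ij})_{j\ne i}$ stays on one line through the origin. In particular, $L_{ij}/L_{ik}$ does not depend on $x_i$ where it is defined.
\end{itemize}
Differentiating $\int e^\ell dz=1$ gives
\begin{equation}\label{eq:score}
\int\ell_i\,e^\ell dz=0,\qquad\int(\ell_{ij}+\ell_i\ell_j)\,e^\ell dz=0,\qquad 1\le i,j\le n .
\end{equation}

Stochastic continuity enters as follows. Fix $i$ and a bounded open set $U\subset\R^n$. Choose a continuous function $\chi$ with compact support such that $\chi(x_i)=x_i$ for $x\in U$. Put $\theta^t(x)=\int\chi(z)p(z\mid x)\,dz$. Then
$$
\E|\theta^t(X_S)-\chi(X(t_i))|\le\E|\chi(X(t))-\chi(X(t_i))| .
$$
As $p_S$ is bounded away from zero on $U$, it follows that
\begin{equation}\label{eq:limit}
\theta^t\to x_i\quad\text{in }L^1(U)\text{ as }t\to t_i .
\end{equation}
The function $\theta^t$ is smooth. It is annihilated by any vector field which annihilates all the functions $\ell(\cdot,z)$.

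Let $\omega$ be smooth and nowhere zero on an open rectangle $Q$. A smooth vector field is {\it split} if it has the form $V=a(x_1)\partial_1+b(x_2)\partial_2$. It is a {\it symmetry} of $\omega$ if, in addition, $\dv(\omega V)=0$.

\begin{lemma}\label{lem:sym}
The symmetries of $\omega$ form a vector space of dimension at most three. A symmetry which vanishes on a non-empty open set vanishes on $Q$. Two linearly independent symmetries are linearly independent at some point.
\end{lemma}

\begin{proof}
With $w=\log|\omega|$, the equation reads $a'+a\,\partial_1w+b'+b\,\partial_2w=0$. Suppose that $a(y_1)=b(y_2)=b'(y_2)=0$ at some $y\in Q$. On the line $x_2=y_2$ we get a homogeneous linear equation for $a$, so $a=0$. Then $b=0$ in the same way. This proves the first two claims.

Let $V\neq0$ and $\widetilde V$ be symmetries which are dependent at every point. On a subrectangle where, say, $a\ne0$, we have $\widetilde V=f(x_1)V$. Then $0=\dv(\omega fV)=\omega af'$. Hence $\widetilde V$ is a constant multiple of $V$ there, and therefore on $Q$.
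\end{proof}

\begin{lemma}\label{lem:exist}
Fix a design with $n\ge2$ and freeze $x_3,\dots,x_n$. Suppose that $\omega=M_{12}$ has no zero in a rectangle $Q$. Then either $\ell_1=\ell_2=0$ on $Q\times\R$, or some non-zero symmetry of $\omega$ on $Q$ annihilates $\ell(\cdot,z)$ for all $z$.
\end{lemma}

\begin{proof}
Call a symmetry on a subrectangle {\it admissible} if it annihilates all $\ell(\cdot,z)$. Every split field satisfies $\partial_1\partial_2(V\ell)=\dv(\ell_{12}V)$, and $\omega=L_{12}-\ell_{12}$. Hence a split field annihilating all $\ell(\cdot,z)$ is admissible as soon as $\dv(L_{12}V)=0$ for one value of $z$. Let $D$ be the interior of the set of points of $Q$ at which $\ell_1=\ell_2=0$ for all $z$. We make three observations.

(a) Suppose that $L_{12}(\cdot,z)$ has no zero in a subrectangle. There, the field
$$
V^z=\frac{L_{02}}{L_{12}}\,\partial_1-\frac{L_{01}}{L_{12}}\,\partial_2
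$$
is split by (R$'$), and $\dv(L_{12}V^z)=0$. Where $V^z\ne0$, it is orthogonal to the non-zero vector $(L_{01},L_{02})$. By (R), it is then orthogonal to $(\ell_1,\ell_2)(\cdot,z')$ for all $z'$. Thus $V^z$ is admissible.

(b) Let $N\subset Q$ be a compact rectangle with non-empty interior. Let $J$ be the open set of those $z$ for which $L_{12}(\cdot,z)$ has no zero in $N$. Suppose that $J\ne\emptyset$ and that $V^z=0$ on $N$ for all $z\in J$. Then $L_{01}=L_{02}=L_{012}=0$ on $N\times J$. So $L_{12}$ is constant in $z$ on each component of $J$. The components are therefore closed, and $J=\R$. Thus $\ell_1,\ell_2$ do not depend on $z$, and they vanish by \eqref{eq:score}. The interior of $N$ lies in $D$.

(c) Suppose that $L_{12}(y,z)=0$ for some $y\in Q$ and all $z$. By \eqref{eq:score}, $\int\ell_1\ell_2e^\ell dz=\omega(y)\ne0$ at $y$. So the vectors $(\ell_1,\ell_2)(y,z)$ span a line which is not a coordinate axis. Having mean zero, they are not constant in $z$. Hence $L_{01}L_{02}\ne0$ on a box around some point $(y,z_0)$. On this box, $L_{12}/L_{01}$ does not depend on $x_1$ and $L_{12}/L_{02}$ does not depend on $x_2$. It follows that $L_{12}=0$ on the box, and so $L_{012}=0$. Consequently $L_{01}^{-1}\partial_1-L_{02}^{-1}\partial_2$, taken at $z_0$, is split. As in (a), it is a non-zero admissible symmetry near $y$.

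The set $D$ is closed in $Q$. Indeed, if $y\in\overline D\cap Q$, then $L_{12}(y,z)=\omega(y)\ne0$, so $J\ne\emptyset$ for a small rectangle $N$ around $y$. Each $V^z$, $z\in J$, vanishes on $D\cap N$, and hence on $N$ by Lemma \ref{lem:sym}. By (b), $y\in D$.

If $D=Q$, we are done. Otherwise $D=\emptyset$, and (a)--(c) give a non-zero admissible symmetry near every point. On any subrectangle it is unique up to a constant factor, since two independent ones would make $D$ non-empty by Lemma \ref{lem:sym}. By the same lemma, none of its germs is zero. It can therefore be continued uniquely along all paths. Since $Q$ is simply connected, this yields a field on $Q$. This field is locally split and hence split.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $M=\log p_S$ and $i\ne j$. On the set $\{M_{ij}\ne0\}$, the function $\tau_i=M_{iij}/M_{ij}$ depends locally on $x_i$ alone.

Moreover, after freezing any of the variables, every non-empty open set contains a box on which $M\simeq\Lambda(\xi)$. Here $\Lambda$ is a multi-affine polynomial in smooth coordinates $\xi_i=\xi_i(x_i)$ with $\xi_i'\ne0$.
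\end{lemma}

\begin{proof}
Take $i=1$, $j=2$ and a bounded box $Q\times U'$ on which $M_{12}\ne0$. By \eqref{eq:limit}, there are sites $r_m\to t_1$ such that $\theta^{r_m}\to x_1$ in $L^1(Q)$ for almost every value of $(x_3,\dots,x_n)\in U'$. Freeze such a value.

For large $m$, the function $\theta^{r_m}$ is not constant on $Q$. Lemma \ref{lem:exist} gives non-zero symmetries $V_m$ of $M_{12}$ with $V_m\theta^{r_m}=0$. They lie in a finite-dimensional space which does not depend on $m$. After normalizing and passing to a subsequence, they converge to a symmetry $V=a\partial_1+b\partial_2\ne0$. For every test function $\psi$ on $Q$,
$$
0=\int_Q\theta^{r_m}\dv(\psi V_m)\longrightarrow\int_Qx_1\dv(\psi V)=-\int_Q\psi a .
$$
Thus $a=0$, and $b(x_2)M_{12}$ depends on $x_1$ only. Since $M_{12}$ has no zero and $b\not\equiv0$, the function $b$ has no zero. Hence $\partial_1\partial_2\log|M_{12}|=0$. By continuity, this holds for all frozen values. We have shown that $\partial_j\tau_i=0$ on $\{M_{ij}\neq0\}$.

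Every non-empty open set contains a box on which each $M_{ik}$, $i\neq k$, is either nowhere zero or identically zero. Consider such a box with $M_{ij}\ne0$. If $M_{ik}$ is nowhere zero, then $\tau_i=M_{iik}/M_{ik}$ by (R$'$), so $\partial_k\tau_i=0$. If $M_{ik}\equiv0$, then $M_{ij}$ does not depend on $x_k$, and again $\partial_k\tau_i=0$. The first claim follows by continuity.

For the second claim, take such a box in the free variables. Solve $\xi_i''/\xi_i'=\tau_i$ with $\xi_i'\neq0$, or put $\xi_i=x_i$ if all $M_{ij}$ vanish. In the new coordinates, $M_{iij}=0$ for all $i\ne j$. So $M_{ii}$ depends on $\xi_i$ alone, and subtracting functions of one variable leaves a multi-affine polynomial.
\end{proof}

Properties (R), (R$'$) and Lemma \ref{lem:flat} remain valid after separate smooth changes of the coordinates. We now restrict $\Lambda$ by using the fact that the marginal densities have these properties too.

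\begin{lemma}\label{lem:four}
Freeze all but four variables of $L$, and suppose that $L\simeq\Lambda(\xi_0,\xi_1,\xi_2,\xi_3)$ on a box, as in Lemma \ref{lem:flat}. Then either $\Lambda$ has degree at most two, or, after shifts of the coordinates, it is the sum of a single monomial and an affine function.
\end{lemma}

\begin{proof}
Call a multi-affine polynomial $P$ in three variables {\it separable} if $P_{ij}P_k=P_{ik}P_j$ for all distinct $i,j,k$. We first show that all four partial derivatives of $\Lambda$ are separable. Suppose not. After relabelling, $\Lambda=\xi_0P+B$, where $P,B$ are polynomials in $\xi_1,\xi_2,\xi_3$ and
$$
\delta:=P_{12}P_3-P_{13}P_2\not\equiv0 .
$$
Then $P_1\not\equiv0$. Restrict $(\xi_1,\xi_2,\xi_3)$ to a small box $U$ on which $P_1\delta\ne0$.

{\it Step 1: the conditional laws form an exponential family.} On the given box, $(L_{01},L_{02},L_{03})$ is a non-zero multiple of $\nabla P$. By (R), the gradient of $\ell(\cdot,z)$ is parallel to $\nabla P$ for {\it all} $z\in\R$. After shrinking $U$, we can write $\ell=\rho(P,z)$ on $U\times\R$, with $\rho=\rho(s,z)$ smooth.

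Put $g=\partial_s\partial_z\rho$, so that $\partial_zL_1=g(P,z)P_1$. Where $g\ne0$, the function $\tau_1$ for $L$ equals $\kappa(P,z)P_1$ with $\kappa=\partial_sg/g$. Lemma \ref{lem:flat} gives
$$
(\partial_s\kappa)P_1P_j+\kappa P_{1j}=0,\qquad j=2,3 .
$$
This system has determinant $-P_1\delta\ne0$, so $\kappa=0$. Hence $g$ does not depend on $s$, and
$$
\ell=T(z)P-K(P)+f(z)\quad\text{on }U\times\R,
$$
where we may take $T=\xi_0$ on the given box. By normalization, $K(s)=\log\int e^{sT(z)+f(z)}dz$. So $K$ is analytic and $K''>0$ on the interval $P(U)$. Moreover,
\begin{equation}\label{eq:marg}
M=L-\ell\simeq B+K(P).
\end{equation}

{\it Step 2: the function $K$ is quadratic.} Fix $\xi_2,\xi_3$. By (R$'$) for $M$, there is $v\ne0$ with $v_2M_{12}+v_3M_{13}=0$ for all $\xi_1$. Thus $K'(P)(v_2P_2+v_3P_3)$ is affine in $\xi_1$. The second factor is affine in $\xi_1$, and it is not identically zero because $\delta\ne0$. Therefore $K'$ is fractional linear. Up to a constant,
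$$
K(s)=bs+\tfrac k2s^2\qquad\text{or}\qquad K(s)=bs-k\log|s-a|,\qquad k>0 .
$$
Put $\widetilde B=B+bP$. In the second case, for $i\neq j$,
$$
M_{ij}=\widetilde B_{ij}-\frac{k\,\Delta^{ij}}{(P-a)^2},\qquad\Delta^{ij}=(P-a)P_{ij}-P_iP_j .
$$
Both $\widetilde B_{ij}$ and $\Delta^{ij}$ depend on the third variable only. Suppose that $\Delta^{ij}\ne0$ at some value of that variable. Then $P-a$ is an irreducible polynomial involving both $\xi_i$ and $\xi_j$, and it divides the reduced denominator of $M_{ij}$. But by Lemma \ref{lem:flat}, $M_{ij}$ is locally a product of a function of $\xi_i$ and a function of $\xi_j$, and these factors must be rational. This contradicts unique factorization. So all $\Delta^{ij}$ vanish, and $(P-a)\delta=\Delta^{12}P_3-\Delta^{13}P_2=0$. This contradiction excludes the second case.

{\it Step 3: the quadratic case is impossible too.} Write $P=\xi_1A+C$, with $A,C$ polynomials in $\xi_2,\xi_3$. Then $\delta=A_2C_3-A_3C_2$, and \eqref{eq:marg} gives
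$$
M_{1j}=(\widetilde B_1+kAC)_j+2k\xi_1AA_j,\qquad j=2,3 .
$$
On a smaller box, one of these two functions has no zero and has non-zero slope in $\xi_1$. There, the function $\tau_1$ for $M$ equals $1/(\xi_1-a')$, where $a'$ is constant by Lemma \ref{lem:flat}. Shift $\xi_1$ so that $a'=0$, redefining $C$ accordingly. By (R$'$), both polynomials $M_{12},M_{13}$ are then divisible by $\xi_1$. Hence $\widetilde B_1+kAC$ is constant.

In particular, $AC$ is multi-affine, so $A$ and $C$ have no variable in common. As $\delta\ne0$, we may assume that $A=A(\xi_2)$ and $C=C(\xi_3)$, both non-constant. We have thus shown that {\it a non-separable partial derivative of $\Lambda$ has exactly one non-zero mixed second derivative}. This statement applies to each of the four variables, because each site can be the target. However,
$$
\Lambda_1=A(\xi_2)\big(\xi_0-b-kC(\xi_3)\big)+\mathrm{const}
$$
is non-separable and has two non-zero mixed second derivatives. This contradiction proves that all $\Lambda_i$ are separable.

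{\it Step 4: the form of $\Lambda$.} We claim that a separable polynomial $P$ which is not affine is a constant plus a product of affine functions of distinct variables. Let $P_{12}\not\equiv0$. If $P_3\equiv0$, the claim is clear. Otherwise
$$
P_{12}P_3=P_{13}P_2=P_{23}P_1\not\equiv0 .
$$
If $P_{123}=0$, the first product would depend on $\xi_2$ and the second would not. So $P_{123}\neq0$, and shifts remove the quadratic terms of $P$. The displayed identities then show that the linear terms vanish. This proves the claim.

Now let $\Lambda$ have degree at least three. After relabelling and shifts, $\Lambda_0=c\prod_{j\in N}\xi_j+\mathrm{const}$, where $c\neq0$ and $|N|\ge2$. For $j\in N$, the polynomial $\Lambda_j$ is not affine. Applying the claim and comparing the coefficients of $\xi_0$, we get
$$
\Lambda_j=c(\xi_0-a_j)\prod_{l\in N\setminus\{j\}}\xi_l+\mathrm{const}.
$$
Since $\Lambda_{jl}=\Lambda_{lj}$, the numbers $a_j$ coincide, and a shift makes them zero. Then $\Lambda-c\,\xi_0\prod_{j\in N}\xi_j$ has constant derivatives in at least three of the four variables. It is therefore affine.
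\end{proof}

\begin{lemma}\label{lem:triple}
For every finite $S$, the function $M=\log p_S$ satisfies $M_{ijk}\equiv0$ for distinct $i,j,k$.
\end{lemma}

\begin{proof}
Let $O=\{M_{123}\ne0\}$. We claim that, for every target $t\notin S$,
\begin{equation}\label{eq:triple}
M_{12}L_{03}-M_{13}L_{02}=0\quad\text{on }O\times\R .
\end{equation}
Suppose that this fails at some point, and freeze $x_4,\dots,x_n$ there. By Lemma \ref{lem:flat}, we find a box on which $L\simeq\Lambda=\xi_0P+B$ and
$$
M_{123}\ne0,\qquad M_{12}P_3-M_{13}P_2\ne0 .
$$
In particular $\nabla P\ne0$. By (R), $\ell$ is a function of $(P,z)$ on a smaller box. Since $\ell_{0j}=P_j$, we have $\ell=\xi_0P-K(P)+f(z)$ there, with smooth $K$ and $f$. Hence \eqref{eq:marg} holds.

Apply Lemma \ref{lem:four}, discarding the affine part of $\Lambda$. If $\Lambda$ is a monomial, then $B=0$ and $P$ is a monomial. So
$$
M_{12}P_3-M_{13}P_2=K'(P)(P_{12}P_3-P_{13}P_2)=0,
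$$
a contradiction. If $\Lambda$ has degree at most two, then all $P_j$ and $B_{1j}$ are constant, and $M_{123}=P_1P_2P_3K'''(P)$. By (R$'$),
$$
0=M_{12}M_{113}-M_{13}M_{112}=P_1^2K'''(P)\,(M_{12}P_3-M_{13}P_2).
$$
The right-hand side is non-zero, again a contradiction. This proves \eqref{eq:triple}.

Thus $M_{12}\ell_3-M_{13}\ell_2$ does not depend on $z$ for $x\in O$, and it vanishes by \eqref{eq:score}. The field $M_{12}\partial_3-M_{13}\partial_2$ does not depend on $t$, and it annihilates every $\theta^t$ on $O$. Let $t\to t_3$. By \eqref{eq:limit} and integration against test functions, this field annihilates $x_3$. Hence $M_{12}=0$ on the open set $O$, and so $O$ is empty.
\end{proof}

\section{Characterization of Gaussian Copulas}\label{sect:Gauss}

By Lemma \ref{lem:triple}, each $M_{ij}$ with $i\neq j$ depends on $(x_i,x_j)$ only. Make $S$ a graph by joining $t_i$ and $t_j$ when $M_{ij}\not\equiv0$. The values of $X$ on different components of this graph are independent.

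Every finite set is contained in a connected one. Indeed, the covariance function of $\varphi(X)$, where $\varphi=\arctan$, is continuous and positive on the diagonal. So sufficiently close sites in a given ball are dependent, and it is enough to add a fine grid of that ball.

Let $S$ be connected with $|S|\ge3$. If $j\ne l$ are neighbours of $i$, then $M_{ij}(\cdot,x_j)$ and $M_{il}(\cdot,x_l)$ are linearly dependent for all $x_j,x_l$, by (R$'$). So at a vertex $i$ of degree at least two, all these functions are multiples of a single one. Every edge has such an endpoint. Hence $M_{ij}=c_{ij}T_i'(x_i)T_j'(x_j)$ for constants $c_{ij}=c_{ji}$ and smooth non-constant functions $T_i$. Thus
\begin{equation}\label{eq:auto}
p_S(x)=\exp\Big(\sum_{i<j}c_{ij}T_i(x_i)T_j(x_j)\Big)\prod_ih_i(x_i)
\end{equation}
with smooth positive $h_i$. Integrating out $x_k$ replaces the factors containing $x_k$ by
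\begin{equation}\label{eq:out}
\exp K_k\Big(\sum_{j\neq k}c_{kj}T_j(x_j)\Big),\qquad K_k(s)=\log\int e^{sT_k(y)}h_k(y)\,dy .
\end{equation}

Call the vertex $k$ {\it Gaussian} if $K_k$ is finite and quadratic on some open interval. By uniqueness of Laplace transforms, this means that the image of $h_k(y)\,dy$ under $T_k$ is a multiple of a non-degenerate normal law. In that case $T_k$ is a diffeomorphism of $\R$. It is onto because the normal law has full support. It has no critical point, since otherwise intervals of length $O(\varepsilon^2)$ would carry mass at least of order $\varepsilon$.

If all vertices are Gaussian, then the log-density of $(T_i(X(t_i)))_i$ is quadratic. In that case $X_S$ has a Gaussian copula.

\begin{lemma}\label{lem:inner}
If $S$ is connected and $|S|\ge4$, then every vertex of degree at least two is Gaussian.
\end{lemma}

\begin{proof}
Let $k$ be such a vertex, and let $\widetilde M$ be the log-density after integrating out $x_k$. Work on a box where no $T_i'$ vanishes. If $k$ has three distinct neighbours, then \eqref{eq:out} and Lemma \ref{lem:triple} give $K_k'''=0$ on an interval.

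Suppose that $k$ has exactly two neighbours $i,j$. By connectedness, one of them, say $i$, has a neighbour $l\notin\{j,k\}$. Then
$$
\widetilde M_{il}=c_{il}T_i'T_l',\qquad\widetilde M_{ij}=\big(c_{ij}+c_{ki}c_{kj}K_k''(c_{ki}T_i+c_{kj}T_j)\big)T_i'T_j' .
$$
By (R$'$), their ratio does not depend on $x_i$. Hence $K_k''$ is constant on an interval.
\end{proof}

It remains to deal with the leaves, that is, the vertices of degree one. A single non-Gaussian leaf turns almost the whole graph into a path.

\begin{lemma}\label{lem:chain}
Suppose that the copula of $X_{S_0}$ is not Gaussian for some finite $S_0$. Then, among any five disjoint finite sets of sites, there is one which has an ordering with the following properties.
\begin{enumerate}
\item The values of $X$ on this set form a Markov chain.
\item Any two terms of the chain are dependent.
\item Given any two terms, the terms strictly between them have a Gaussian copula.
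\end{enumerate}
\end{lemma}

\begin{proof}
Take a connected set $S$ of size $N\ge5$ which contains $S_0$ and the five sets. It has a non-Gaussian vertex $k$. By Lemma \ref{lem:inner}, $k$ is a leaf and its neighbour $j$ is Gaussian.

Integrate out $x_k$. The representation \eqref{eq:auto} persists, with the same graph on the remaining vertices. The only change is that $h_j$ is multiplied by $\exp K_k(c_{kj}T_j)$. Since $K_k$ is not quadratic, $j$ is no longer Gaussian. If at least four vertices remain, $j$ is therefore a leaf of the smaller graph.

Repeating this argument, we can enumerate $S$ as $s_1,\dots,s_N$ so that, for $2\le m\le N-3$, the neighbours of $s_m$ in $S$ are exactly $s_{m-1}$ and $s_{m+1}$. By \eqref{eq:auto}, the values at $s_2,\dots,s_{N-3}$ form a Markov chain. These vertices are Gaussian in $S$ by Lemma \ref{lem:inner}. Given two terms, the log-density of the terms between them is thus quadratic in the coordinates $T_i$, which gives (3). By \eqref{eq:out}, integrating out a vertex inside this path joins its two neighbours by an edge and keeps them Gaussian. This gives (2).

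The three properties pass to subchains. Only four sites of $S$ lie outside the chain, so one of the five sets lies within it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:easy}, it remains to show that (R) implies (v). Suppose that some $X_{S_0}$ has a non-Gaussian copula.

{\it The case $d\ge2$.} Fix five disjoint non-degenerate triangles. Divide each side into $m$ equal parts, and apply Lemma \ref{lem:chain} to the five sets of division points, vertices included. In the resulting ordering for one triangle, some vertex $c$ lies between the other two. The side opposite to $c$ therefore contains adjacent division points $a_m,b_m$ which are separated by $c$ in the ordering. By the Markov property,
$$
\E\big[\varphi(X(a_m))\varphi(X(b_m))\big]=\E\Big[\E\big(\varphi(X(a_m))\mid X(c)\big)\,\E\big(\varphi(X(b_m))\mid X(c)\big)\Big].
$$
Along a subsequence, $c$ is fixed and $a_m,b_m$ tend to a common point $a\ne c$. By stochastic continuity, the conditional variance of $\varphi(X(a))$ given $X(c)$ is zero. This is impossible, because $(X(a),X(c))$ has a density.

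{\it The stationary case $d=1$.} Apply Lemma \ref{lem:chain} to five disjoint translates of a finite set. By stationarity, {\it every} finite set has an ordering with properties (1)--(3).

Let $\mu$ be the law of $X(0)$. For $t\ne0$, let $\beta(t)$ be the total variation distance between the law of $(X(0),X(t))$ and $\mu\otimes\mu$. Then $\beta(t)=\beta(-t)>0$ by (2). A transition kernel with positive density strictly decreases the total variation norm of any non-zero signed measure of total mass zero. Hence, if $b$ lies between $a$ and $c$ in one of our orderings,
\begin{equation}\label{eq:beta}
\beta(c-a)<\min\{\beta(b-a),\beta(c-b)\}.
\end{equation}
It follows that the middle term of a three-term arithmetic progression always lies between the other two.

The transition kernels $\Pi_t$ from $X(0)$ to $X(t)$ thus satisfy $\Pi_{2t}=\Pi_t^2$. We use Doob's theorem \cite{KS}: if a kernel $\Pi$ has an invariant probability $\mu$ and all $\Pi(x,\cdot)$ are mutually equivalent, then $\Pi^n(x,\cdot)\to\mu$ in total variation for every $x$. Applied to $\Pi_1$, it gives $\beta(2^m)\to0$.

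We may assume that $0\in S_0$. Let $r=2^m$ be large, and order $S_0\cup\{\pm r,\pm2r\}$ as above. Up to reversal, the points $-2r,-r,0,r,2r$ appear in this order. Since $\beta(r)<\beta(s)$ for all $s\in S_0\setminus\{0\}$, inequality \eqref{eq:beta} places $S_0$ between $-r$ and $r$ in the ordering.

Let $\nu$ be the law of $X_{S_0}$. By the Markov property, the law of $(X(-2r),X_{S_0},X(2r))$ is within $2\beta(r)$ of $\mu\otimes\nu\otimes\mu$. Hence the expected distance between $\nu$ and the conditional law of $X_{S_0}$ given $X(\pm2r)$ is at most $4\beta(r)$. By (3), $\nu$ is a limit in total variation of laws with Gaussian copulas. All marginals are continuous, so the copulas converge too. Since correlation matrices form a compact set, the copula of $\nu$ is Gaussian. This contradiction completes the proof.
\end{proof}

\begin{remark}\label{rem:scope}
\hfill
\begin{enumerate}
\item For $d\ge2$, the proof applies to a field on any connected open subset of $\R^d$, using fine chains of sites along paths in place of the grid. If (i) holds for the designs inside one ball, then the copulas on that ball are Gaussian.
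\item Condition (i) concerns all measurable predictors and all $G\in\mathcal G$. The theorem makes no claim about the weaker requirement in which only $G=F_t$ is used. With linear law-preserving predictors alone the characterization is false, see Example \ref{ex:Cauchy}.
\end{enumerate}
\end{remark}

\section{Heavy-Tailed Fields and Counterexamples}\label{sect:Ex}

Stable fields were the intended application of \cite{DMS}. In the symmetric case, their regularity follows from non-degeneracy.

\begin{corollary}\label{cor:stable}
Let $X$ be a stationary measurable symmetric $\alpha$-stable field, $0<\alpha<2$, whose values at distinct sites are linearly independent. Then $X$ is regular and each of {\rm (i)--(iv)} fails. In particular, for some design, some $G\in\mathcal G$ and some pair of levels, no predictor is $G$-optimal at both.
\end{corollary}

\begin{proof}
The L\'evy measure of $X_S$ has the form $r^{-1-\alpha}dr\,\Gamma(ds)$, where $\Gamma$ is symmetric and its support spans $\R^n$. Split this measure at $r=1$.

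The part with $r\le1$ has characteristic function $e^{-\psi}$. Here $\psi(y)\ge c\|y\|^\alpha$ for $\|y\|\ge1$, with $c>0$, and all derivatives of $\psi$ grow at most polynomially. So this part has a density $q$ in the Schwartz class. The other part is a compound Poisson law $\nu$. Its support is a semigroup containing all $rs$ with $|r|>1$ and $s\in\operatorname{supp}\Gamma$, and hence equals $\R^n$. Therefore $p_S=q*\nu$ is smooth and positive. The integrals in \eqref{eq:reg}, with the supremum taken over all $x$, are finite for Schwartz functions and do not increase under convolution with a probability measure. Thus $X$ is regular.

For small $t\ne0$, the variables $X(0)$ and $X(t)$ are dependent, so their spectral measure is not concentrated on the axes. Hence
$$
\lim_{u\to\infty}\PP\big(|X(t)|>u\,\big|\,|X(0)|>u\big)>0,
$$
see \cite[Section 4.4]{ST}. For a non-degenerate Gaussian copula, this limit is zero \cite{Sib}. Thus (v) fails.
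\end{proof}

The corollary covers all symmetric stable moving averages with a non-zero integrable kernel, since the Fourier transform shows that the translates of the kernel are linearly independent. In the next example, the conflict between levels is explicit and already occurs under the law-preserving constraint.

\begin{example}\label{ex:Cauchy}
Let $Y$ be a stationary measurable Gaussian field with standard normal marginals and non-singular covariance matrices. Let $\eta$ be an independent standard normal variable. Then $X=Y/|\eta|$ is symmetric $1$-stable. Define $\Sigma$ and $c_t$ from $Y$, and take $n\ge2$, $c_t\ne\mathbf0$ and $G=F_t$. Conditioning on $\eta$ shows that the weights in \eqref{eq:solution} are optimal at all levels among {\it linear} law-preserving predictors.

The conditional law of $X(t)$ given $X_S=x$ is a Student law. Its location is $m(x)=c_t^\top\Sigma^{-1}x$, and its scale is proportional to $\sigma(x)=(1+x^\top\Sigma^{-1}x)^{1/2}$. So $\pi_u$ is a strictly increasing function of $(m-u)/\sigma$. The a.s. unique optimal event in \eqref{eq:problem} is
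$$
E_u=\{m(X_S)+k_u\sigma(X_S)>u\},
$$
where $k_u$ is fixed by $\PP(E_u)=\PP(X(t)>u)$.

By symmetry, $k_0=0$. The variable $m(X_S)$ is Cauchy with a smaller scale than $X(t)$, so $k_u>0$ for $u>0$. Since $\sigma$ is unbounded on the hyperplane $\{m=-1\}$, we get $\PP(E_u\setminus E_0)>0$. Hence no law-preserving predictor is optimal at both $0$ and $u$.

Moreover, the open set $\{m+k_u\sigma>u\}$ contains both $x$ and $-x$ for large $x$ with $m(x)=0$. It is therefore not a.e. equal to a half-space $\{\bm\lambda^\top x>u\}$. So no linear predictor is optimal at any level $u>0$.
\end{example}

\begin{example}
Theorem \ref{thm:main} fails if any one of its three assumptions is simply omitted.
\begin{enumerate}
\item {\it Stochastic continuity.} Let $X(t)=\varepsilon_t/\varepsilon$, where $\varepsilon$ and all $\varepsilon_t$ are independent standard exponential variables. This field is stationary and regular on $I=(0,\infty)$, with $p_S(x)=n!\,(1+\sum_jx_j)^{-n-1}$. The conditional laws form a scale family with scale $1+\sum_jx_j$, so (iii) and (iv) hold. The survival copulas are of Clayton type and are not Gaussian. Compare the Archimedean examples in \cite{BS}.
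\item {\it Stationarity for $d=1$.} Let $X(t)=\eta+w(e^t)$, where $w$ is a Brownian motion and $\eta$ is an independent random sign. The densities have the form \eqref{eq:auto} with $T_i(y)=y$, so (iii) and (iv) hold. For two sites, $M_{12}$ is a non-zero constant. Under a Gaussian copula, this would force the normal scores to be affine functions of the values. But $X(t)$ is not normal.
\item {\it Regularity.} Let $X(t)$ be the fractional part of $t+\eta$, where $\eta$ is uniform on $(0,1)$. One observation determines the whole path, so (ii) holds. The copulas are not Gaussian.
\end{enumerate}
\end{example}

In conclusion, the independence of the levels found in \cite{DMS}, when required for all predictors and all prescribed laws, singles out the transformed Gaussian fields among regular stationary measurable fields. Heavy marginal tails are compatible with it, whereas tail dependence is not. It remains open whether the theorem holds for positive densities which are not smooth.

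\end{document}
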